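# Nondiscrete induction and the backward stability of Newton iterations for sectorial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pták asked for estimates that describe an iteration from its first step on. The numerical stability of iterations for the matrix square root, however, is usually justified by linearizing at the limit. We prove an induction theorem that follows rounding errors through the whole process and requires no normality.

It shows that the incremental Newton iteration for $A^{1/2}$, started at $\|A\|^{1/2}I$ and run with an ordinary stable linear solver, is backward stable. The error bound is the unit roundoff times a polynomial in the dimension, the number of steps, the sectoriality constant of $A$ and the *logarithm* of its condition number. The same holds for every choice of scaling factors if the iteration is written in arithmetic–harmonic form and the solver is mixed stable. These results assume that the condition number is sufficiently small compared with the reciprocal of the error bound. A tiny shift removes this restriction and covers singular matrices with finite sectoriality constant.

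Under analogous resolvent and conditioning assumptions, and with a mixed stable solver, we also prove mixed backward stability of a scaled Newton iteration for the sign function of non-Hermitian matrices.

## 1. Introduction

In 1958 Laasonen [18] observed that Newton's iteration $X_{k+1}=\frac12(X_k+X_k^{-1}A)$ for the matrix square root can be unstable even for well conditioned matrices. Higham [11] explained the effect. Several mathematically equivalent iterations avoid it, among them the Denman–Beavers iteration, Meini's cyclic reduction [20] and Iannazzo's incremental Newton (IN) iteration [14].

These iterations are called stable because the derivative of the iteration map *at the limit* has bounded powers [13, Section 6.4]. This property gives no control over the errors of the long initial phase, and it does not bound the backward error. The Schur method [5] has a residual bound of order $u\|A^{1/2}\|^2$, where $u$ is the roundoff level, and it remains the standard algorithm; see, e.g., [9].

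Pták [23] raised a similar objection to asymptotic rates of convergence. His remedy, nondiscrete induction [22], uses an induction hypothesis that depends on a continuous parameter, so that the estimates become functions. Liesen [19] applied it to the Newton iterations for the polar decomposition and the square root, and obtained bounds that can be attained at every step. His analysis concerns exact arithmetic, while his square root experiments rely on the stability of the IN iteration. Among the open problems he lists are nonnormal matrices and scaled iterations whose parameters are not known in advance.

We have three aims: (1) to prove an induction theorem for perturbed, parameter-dependent iterations, (2) to derive from it backward error bounds for the Newton square root iteration, and (3) to do the same for the matrix sign function.

To state the main result, let $A$ have no eigenvalues on $(-\infty,0]$, and put
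$$K=1+2\sup_{s>0}\|s(A+sI)^{-1}\|,\qquad \kappa=\|A\|\|A^{-1}\|,\qquad L=2+\log\kappa .$$
Let $X_k$ and $\widehat X_k$ be the exact and the computed IN iterates for $X_0=\|A\|^{1/2}I$. Theorem 3.4 gives
$$\|\widehat X_k^2-X_k^2\|\le \tfrac12\|X_k^2-A\|+\varphi\|A\|,\qquad \varphi=c\,(k+1)K^8L^3u, \tag{1.1}$$
at every step for which $\varphi\kappa\le\frac12$. Here $c$ is an absolute constant, and $u$ includes a polynomial in the dimension. Thus the computed residual follows the exact one until it reaches the level $\varphi\|A\|$, which contains no power of $\kappa$.

If $A+A^*$ is positive semidefinite, one can take $\varphi=c(k+1)Lu$ in the 2-norm. With a mixed stable solver, (1.1) also holds for the arithmetic–harmonic form of the iteration with *arbitrary* positive scaling factors.

The closest earlier results concern the polar decomposition. Backward stability of its scaled Newton iteration with mixed stable inversion was established by Kiełbasiński and Ziętak [17], Byers and Xu [7], and Nakatsukasa and Higham [21]. This covers the sign function of Hermitian matrices and, through a Cholesky factorization, the square root of Hermitian positive definite matrices. Those proofs rest on the singular value decomposition.

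For the non-Hermitian sign iteration there are the analyses [1, 6] and the bit complexity results of Banks, Garza-Vargas, Kulkarni and Srivastava [2] and of Colbrook [8]. In their bounds the roundoff is multiplied by powers of condition numbers or inverse spectral gaps. For M-matrices given by a triplet representation, Bini, Iannazzo, Meini and Meng [3] construct cancellation-free versions of IN and cyclic reduction. We know of no earlier bound like (1.1) for the IN iteration, even for positive definite $A$.

Section 2 contains the induction theorem and the arithmetic model. Sections 3 and 4 treat the square root and the sign function. Section 5 discusses the limitations of the results.

## 2. Nondiscrete induction for perturbed iterations

Throughout, $\|\cdot\|$ is the 1-, 2- or $\infty$-norm on $\mathbb C^{n\times n}$. The letter $c$ denotes positive absolute constants, and $x\lesssim y$ means $x\le cy$.

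In both of our iterations, every resolvent of the new iterate is a sum of two resolvents of the old one, taken with positive weights. Such identities are known from the functional form of cyclic reduction [4] and from partial fraction expansions of sign iterations [16]. In terms of resolvents the iteration is therefore linear, and bounds on their norms obey the same recursion. Following Pták's principle, we make an induction hypothesis about all resolvents at once.

Let $Z$ be a set. For each $j\ge1$ let $z\mapsto z_j^+$ and $z\mapsto z_j^-$ be maps of $Z$ into itself. For a scalar or matrix valued function $f$ on $Z$, put
$$(T_jf)(z)=f(z_j^+)+f(z_j^-).$$
Given $R_0:Z\to\mathbb C^{n\times n}$, the *exact process* is $R_j=T_jR_{j-1}$. Given also errors $\Delta_j:Z\to\mathbb C^{n\times n}$, the *perturbed process* is
$$\widetilde R_0=R_0,\qquad \widehat R_j=(I+\widetilde R_j\Delta_j)^{-1}\widetilde R_j,\qquad \widetilde R_{j+1}=T_{j+1}\widehat R_j. \tag{2.1}$$
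Products, inverses, norms and inequalities are taken pointwise on $Z$. If $\widetilde R_j$ is invertible, the middle equation says $\widehat R_j^{-1}=\widetilde R_j^{-1}+\Delta_j$.

**Definition 2.1.** A *weight* is a matrix $Y$ that commutes with all $R_0(z)$. Its *majorants* are the functions $w_0^Y=\|YR_0\|$ and $w_j^Y=T_jw_{j-1}^Y$.

The triangle inequality gives $\|YR_j\|\le w_j^Y$. The same functions control the perturbed process, although its matrices need not commute with $Y$.

**Theorem 2.2.** *Suppose that $\|\Delta_j\|\,w_j^I\le\eta/(k+1)$ for $j=0,\dots,k$, where $\eta\le\frac12$. Then:*

1. *The matrices $\widehat R_0,\dots,\widehat R_k$ are well defined.*
2. *For all weights $Y,Y'$ and all $j\le k$:*

   a) $\|Y\widehat R_j\|\le2w_j^Y$ *and* $\|\widehat R_jY\|\le 2w_j^Y$.

   b) *If $\|\Delta_i\|\,w_i^Y\le\beta/(k+1)$ for $i=0,\dots,k$, then*
   $$\|Y(\widehat R_j-R_j)Y'\|\le4\beta w_j^{Y'},\qquad \|Y'(\widehat R_j-R_j)Y\|\le4\beta w_j^{Y'}.$$

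*Proof.* Let $\chi_j=(1-j\eta/(k+1))^{-1}$, so that $\chi_j\le2$ for $j\le k+1$. We show by induction that $\|Y\widetilde R_j\|$ and $\|\widetilde R_jY\|$ are at most $\chi_jw_j^Y$ for every weight $Y$. This holds for $j=0$. If it holds for $j$, then the choice $Y=I$ gives
$$\|\widetilde R_j\|\|\Delta_j\|\le\frac{\chi_j\eta}{k+1}=1-\frac{\chi_j}{\chi_{j+1}}<1 .$$
Hence $\widehat R_j=(I+\widetilde R_j\Delta_j)^{-1}\widetilde R_j=\widetilde R_j(I+\Delta_j\widetilde R_j)^{-1}$ exists. By the Neumann series, the first formula bounds $\|\widehat R_jY\|$ by $\chi_{j+1}w_j^Y$, and the second does the same for $\|Y\widehat R_j\|$. Applying $T_{j+1}$ completes the induction. This proves (1) and (2.a).

Since $\widehat R_i-\widetilde R_i=-\widetilde R_i\Delta_i\widehat R_i$ and the $T_i$ are linear,
$$\widehat R_j-R_j=-\sum_{i=0}^jT_j\cdots T_{i+1}\bigl(\widetilde R_i\Delta_i\widehat R_i\bigr).$$
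Moreover,
$$\|Y\widetilde R_i\Delta_i\widehat R_iY'\|\le4w_i^Y\|\Delta_i\|w_i^{Y'}\le\frac{4\beta}{k+1}\,w_i^{Y'}.$$
The operator $T_j\cdots T_{i+1}$ preserves inequalities and maps $w_i^{Y'}$ to $w_j^{Y'}$. Summation gives the first bound in (2.b), and the second follows in the same way. ∎

The theorem places no condition on the maps $z\mapsto z_j^\pm$. They may therefore depend on parameters chosen during the computation.

To count steps we need a standard convergence estimate for the scalar recursion
$$y_{j+1}=\mu_{j+1}N(y_j),\qquad N(y)=\tfrac12(y+y^{-1}),\qquad\mu_j>0. \tag{2.2}$$
The function $\omega(t)=\frac12\log\cosh t$ satisfies $\omega(t)\le t/2$, so it is a rate of convergence in Pták's sense. Given $t_0\ge0$, let $t_{j+1}=\omega(t_j)$, and let $j_0$ be the first index with $t_{j_0}\le1$. The *balanced* factors are
$$\mu_j=e^{-t_j}\quad(1\le j\le j_0),\qquad \mu_j=1\quad(j>j_0).$$
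For $j<j_0$, the step (2.2) then maps $[e^{-t_j},e^{t_j}]$ onto $[e^{-t_{j+1}},e^{t_{j+1}}]$. This is the scaling of Byers and Xu [7], switched off after $j_0$ steps; for the square root see also [10].

**Lemma 2.3.** *Let $K\ge1$ and $0<\delta\le\frac13$. Suppose that $\bigl|\log|y_0|\bigr|\le t_0+\log2K$ and $|\arg y_0|\le\frac\pi2-\frac1{4K}$. Then $|y_k-1|\le\delta$*

- *for all $k\ge c\log\bigl((2+t_0)K\log\frac1\delta\bigr)$, if the factors are balanced;*
- *for all $k\ge c\bigl(t_0+\log(2K\log\frac1\delta)\bigr)$, if $\mu_j=1$ for $j\ge1$.*

*Proof.* In the second case put $j_0=0$. We use the hyperbolic metric $|dy|/\operatorname{Re}y$ of the right half-plane. The distance from $y_0$ to $|y_0|$ is $\operatorname{arcosh}(1/\cos\arg y_0)\le\log4\pi K$. Thus $y_0$ lies within $\log26K^2$ of $[e^{-t_0},e^{t_0}]$.

By the Schwarz–Pick lemma, $y_{j_0}$ lies within $D=t_{j_0}+\log26K^2$ of $1$. Each later step squares $(y-1)/(y+1)$, so
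$$\Bigl|\frac{y_k-1}{y_k+1}\Bigr|\le\tanh(D/2)^{2^{k-j_0}}\le\exp\bigl(-2^{k-j_0}e^{-D}\bigr).$$
Both assertions follow, since $j_0\le1+\log_2(1+t_0)$ in the balanced case. ∎

**The arithmetic model.** Let $u\le\frac1{10}$ be the unit roundoff multiplied by a suitable low-degree polynomial in $n$, and put $\ell=\log(1/u)$. We exclude overflow and underflow, and take scalar parameters to be given to working precision. The errors in computing $X+Y$, $\mu X$ and $XY$ are at most $u(\|X\|+\|Y\|)$, $u\|\mu X\|$ and $u\|X\|\|Y\|$.

For a matrix equation $SW=B$ with $u\|S\|\|S^{-1}\|\le1$ we distinguish two kinds of solvers.

- An *ordinary* solver returns $\widehat W$ with $\|S\widehat W-B\|\le u\|S\|\|\widehat W\|$.
- A *mixed stable* solver returns $\widehat W=(S+F)^{-1}(B+F')+F''$ with $\|F\|\le u\|S\|$, $\|F'\|\le u\|B\|$ and $\|F''\|\le u\|\widehat W\|$.

Householder QR is an ordinary solver, and so is Gaussian elimination when its growth factor is included in $u$ [12, Chapters 9 and 19].

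Bidiagonalization gives a mixed stable solver with $O(n^3)$ operations, an idea used for inverses in [7]. Indeed, it yields $S+F=UCV^*$ with $U,V$ unitary and $C$ bidiagonal, and multiplication by $U^*$ and $V$ is backward stable. Back substitution for a column $b$ gives $(C+\delta C)\hat y=b$, where $\delta C$ is a small entrywise relative perturbation. As $C$ is bidiagonal, $C+\delta C=D_1CD_2$ with diagonal matrices that differ from $I$ by $O(n)$ unit roundoffs. Hence $\hat y=D_2^{-1}C^{-1}(D_1^{-1}b)$, with the same $C$ for all columns, as required.

## 3. Application to the Newton iteration for the matrix square root

We assume that, for some $K\ge1$ and $0<m\le M$,
$$\|(A+sI)^{-1}\|\le\frac K{m+s},\qquad \|A(A+sI)^{-1}\|\le\frac{KM}{M+s}\qquad(s\ge0), \tag{3.1}$$
and we put $\kappa=M/m$ and $L=2+\log\kappa$. Letting $s\to\infty$ shows that $\|A\|\le KM$.

Every matrix without eigenvalues on $(-\infty,0]$ satisfies (3.1). Its *sectoriality constant*
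$$K_0=\sup_{s>0}\|s(A+sI)^{-1}\|$$
is finite, and $\|A(A+sI)^{-1}\|\le K_0+1$. It follows that (3.1) holds with
$$K=2K_0+1,\quad\text{any } m\le\|A^{-1}\|^{-1},\quad\text{any } M\ge\|A\|. \tag{3.2}$$

For arbitrary positive factors $\mu_j$ consider the scaled arithmetic–harmonic mean iteration (see [15])
$$P_0=\mu_0I,\qquad Q_0=A/\mu_0,\qquad (P_j,Q_j)=\Phi_j(P_{j-1},Q_{j-1}), \tag{3.3}$$
where
$$\Phi_j(P,Q)=\Bigl(\frac{\mu_j}2(P+Q),\ \frac2{\mu_j}P(P+Q)^{-1}Q\Bigr).$$
The exact iterates are rational functions of $A$, say $P_j=p_j(A)$ and $Q_j=q_j(A)$, with $p_j(a)q_j(a)=a$. Thus $P_{j+1}=\frac12\mu_{j+1}(P_j+P_j^{-1}A)$, which is the scaled Newton iteration.

With $S=\frac12(P+Q)$ and $E=\frac12(Q-P)$ we have, without any commutativity,
$$2P(P+Q)^{-1}Q=S-ES^{-1}E=2\bigl(V-V(P+Q)^{-1}V\bigr),\qquad V\in\{P,Q\}. \tag{3.4}$$
The two expressions lead to two implementations.

**IN iteration.** Let $\alpha=M^{1/2}$, $X_0=\alpha I$ and $E_0=\frac12(A/\alpha-\alpha I)$. Compute
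$$X_{j+1}=X_j+E_j,\qquad X_{j+1}W_j=E_j,\qquad E_{j+1}=-\tfrac12E_jW_j. \tag{3.5}$$
This is (3.3) with $P_j=X_j$, $Q_j=X_j+2E_j$, $\mu_0=\alpha$, and $\mu_j=1$ for $j\ge1$.

**AH iteration.** Start as in (3.3). Let $V_j$ be whichever of $P_j,Q_j$ has the smaller norm, and compute
$$(P_j+Q_j)W_j=V_j,\qquad P_{j+1}=\frac{\mu_{j+1}}2(P_j+Q_j),\qquad Q_{j+1}=\frac2{\mu_{j+1}}(V_j-V_jW_j). \tag{3.6}$$
Balanced scaling here means $\mu_0=(mM)^{1/4}$ and $t_0=\frac14\log\kappa$.

We first record how fast the exact residual $e_k=\|P_k^2-A\|$ decreases. Consider the region
$$\Omega=\Bigl\{\lambda:\ \frac m{2K}<|\lambda|<2KM,\ \ |\arg\lambda|<\pi-\frac1{2K}\Bigr\}.$$
Neumann series at $0$, at $\infty$ and at $-|\lambda|$ show that $\|\lambda(A-\lambda I)^{-1}\|\le2K$ outside $\Omega$. Cauchy's formula on $\partial\Omega$ therefore gives $\|f(A)\|\lesssim K^2L\max_{\overline\Omega}|f|$ for $f$ analytic on $\overline\Omega$.

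The numbers $y_j=p_j(\lambda)/\sqrt\lambda$ satisfy (2.2), and $p_k(\lambda)^2-\lambda=\lambda(y_k^2-1)$. For $0<\delta\le\frac13$, Lemma 2.3 yields
$$e_k\le\delta M\quad\text{for}\quad k\ge\begin{cases}c\log(KL\log\frac1\delta)&\text{with balanced scaling},\\[2pt] c\log(2K\kappa\log\frac1\delta)&\text{for the IN iteration.}\end{cases} \tag{3.7}$$

### 3.1. A perturbation theorem for the iteration (3.3)

To apply Theorem 2.2, let $Z=\{(\sigma,\tau)\ne(0,0):\sigma,\tau\ge0\}$ and
$$R_j(z)=(\sigma P_j+\tau Q_j)^{-1},\qquad r_j(z;a)=(\sigma p_j(a)+\tau q_j(a))^{-1}\quad(a>0).$$
For $z=(\sigma,\tau)$ put
$$b=\sigma\mu_j+\tau/\mu_j,\qquad v=\Bigl(\frac{\tau}{\mu_jb}\Bigr)^{1/2}\in[0,1],\qquad z_j^\pm=b\,(1\mp v,\ 1\pm v).$$

**Lemma 3.1.** *Let $P,Q$ be any matrices such that $R(z)=(\sigma P+\tau Q)^{-1}$ exists on $Z$. Then $(P',Q')=\Phi_j(P,Q)$ satisfies $(\sigma P'+\tau Q')^{-1}=(T_jR)(z)$ on $Z$.*

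*Proof.* By (3.4),
$$\sigma P'+\tau Q'=b(S-v^2ES^{-1}E)=b(S-vE)S^{-1}(S+vE).$$
Since $R(z_j^\pm)=(2b)^{-1}(S\pm vE)^{-1}$, the sum of these two matrices is $b^{-1}(S+vE)^{-1}S(S-vE)^{-1}$. ∎

In particular, $R_j=T_jR_{j-1}$ and $r_j(\cdot\,;a)=T_jr_{j-1}(\cdot\,;a)$ for every $a>0$. So any bound in terms of $r_0$ passes to all later steps without loss. From (3.1) and $r_0(\cdot\,;m)\le\kappa r_0(\cdot\,;M)$ we get
$$w_j^I\le K\kappa\,r_j(\cdot\,;M),\qquad w_j^A\le KM\,r_j(\cdot\,;M). \tag{3.8}$$
As $P_j=AR_j(0,1)$ and $Q_j=AR_j(1,0)$, this implies
$$\|P_j\|\le Kp_j(M),\qquad\|Q_j\|\le Kq_j(M). \tag{3.9}$$

We also need the iterates themselves as weights. The next lemma is where $\log\kappa$ enters in place of a power of $\kappa$.

**Lemma 3.2.** *For all $j$ and all $z=(\sigma,\tau)\in Z$,*
$$\sigma\,w_j^{P_j}(z)\le2K^2L,\qquad \tau\,w_j^{Q_j}(z)\le2K^2L.$$

*Proof.* Let $\nu$ be the measure $da/a$ on $[m,M]$ together with unit masses at $m$ and $M$. Its total mass is $L$. We claim that
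$$\|AR_0(z)R_0(z')\|\le2K^2\int a\,r_0(z;a)\,r_0(z';a)\,d\nu(a)\qquad(z,z'\in Z). \tag{3.10}$$
By homogeneity, symmetry and continuity, it suffices to treat $R_0(z)=(A+sI)^{-1}$ and $R_0(z')=(A+tI)^{-1}$ with $0\le t\le s$. The integrand is then $f(a)=a/((a+s)(a+t))$.

Let $a_*$ be the point of $[m,M]$ nearest to $s$. In the cases $s\le m$, $m\le s\le M$ and $s\ge M$, the value $f(a_*)$ is at least
$$\frac1{2(m+s)},\qquad\frac1{4s},\qquad\frac M{2s(M+t)},$$
respectively. Hence (3.1) gives
$$\|A(A+tI)^{-1}(A+sI)^{-1}\|\le\frac{K^2M}{(M+t)(m+s)}\le4K^2f(a_*).$$
Since $|af'(a)/f(a)|\le1$, we have $f(a)\ge f(a_*)\min\{a/a_*,a_*/a\}$. The $\nu$-integral of this minimum equals $2$, which proves (3.10).

Now $P_j=AR_j(0,1)$ is a finite sum of terms $AR_0(z')$, and $p_j(a)$ is the corresponding sum of terms $a\,r_0(z';a)$. Summing (3.10) over these $z'$ and applying $T_j\cdots T_1$ in the variable $z$ yields
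$$w_j^{P_j}(z)\le2K^2\int r_j(z;a)\,p_j(a)\,d\nu(a).$$
The first assertion follows from $\sigma r_jp_j\le1$. The second is proved in the same way. ∎

Let $g$ be any number with
$$g\ge1+\|(P_j+Q_j)^{-1}P_j\|\qquad(j=0,\dots,k).$$
It is a growth factor of the *exact* iteration. By Lemma 3.2 with $z=(1,1)$, the choice $g=1+2K^2L$ is always admissible.

In view of (3.9), the natural model for normwise relative errors is
$$(\widehat P_0,\widehat Q_0)=(P_0,Q_0)+(\delta P_0,\delta Q_0),\qquad
(\widehat P_j,\widehat Q_j)=\Phi_j(\widehat P_{j-1},\widehat Q_{j-1})+(\delta P_j,\delta Q_j),$$
$$\|\delta P_j\|\le\varepsilon p_j(M),\qquad\|\delta Q_j\|\le\varepsilon q_j(M)\qquad(j=0,\dots,k). \tag{3.11}$$

**Theorem 3.3.** *Assume (3.1) and (3.11), with arbitrary $\mu_j>0$, and suppose that*
$$\theta=8(k+1)K^3L\kappa\varepsilon\le\tfrac16 .$$
*Then the perturbed iteration is well defined, and the following hold.*

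a) *For $j\le k$ and $\widehat S_j=\widehat P_j+\widehat Q_j$,*
$$\|\widehat P_j\|\le2Kp_j(M),\qquad\|\widehat Q_j\|\le2Kq_j(M),\qquad\|\widehat S_j^{-1}\|\le\frac{2K\kappa}{p_j(M)+q_j(M)}.$$
*Moreover, $\|\widehat S_j^{-1}V\|$ and $\|V\widehat S_j^{-1}\|$ are at most $2g$ for $V\in\{\widehat P_j,\widehat Q_j\}$.*

b) $\|\widehat P_k^2-P_k^2\|\le3\theta(m+e_k)$.

c) *If $e_k+3\theta(m+e_k)<m/K$, then $\widehat P_k$ is the principal square root of $\widehat P_k^2$.*

*Proof.* Put $\Delta_j(z)=\sigma\,\delta P_j+\tau\,\delta Q_j$. Then
$$\|\Delta_j\|\le\varepsilon/r_j(\cdot\,;M). \tag{3.12}$$
In products with the bounds (3.8), the function $r_j$ cancels, and with it all dependence on the scaling. Thus Theorem 2.2 applies with $\eta=(k+1)K\kappa\varepsilon$. By Lemma 3.1 and induction, the perturbed pairs exist and $\widehat R_j(z)=(\sigma\widehat P_j+\tau\widehat Q_j)^{-1}$. The bound on $\widehat S_j^{-1}$ follows from (2.a) and (3.8).

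Fix $j$, and write $P=P_j$, $\widehat P=\widehat P_j$ and $D=\widehat P^{-1}-P^{-1}$. Apply (2.b) at $z=(1,0)$ with $Y=I$ and $Y'=P$. By Lemma 3.2, both $\|DP\|$ and $\|PD\|$ are at most $8\eta K^2L=\theta$. Since
$$\widehat P=P(I+DP)^{-1}=(I+PD)^{-1}P, \tag{3.13}$$
we get $\|\widehat P\|\le\frac65\|P\|$. Similarly $\|\widehat Q_j\|\le\frac65\|Q_j\|$, and (3.9) gives the stated norm bounds.

At $z=(1,1)$ the same argument bounds $\|\widehat S_j^{-1}P\|$ and $\|P\widehat S_j^{-1}\|$ by $g-1+\theta$. By (3.13), the norms of $\widehat S_j^{-1}\widehat P$ and $\widehat P\widehat S_j^{-1}$ are at most $\frac65g-1$. Subtracting these matrices from $I$ gives the bounds for $\widehat Q_j$. This proves a).

Now let $j=k$. Writing $P^2=A+(P^2-A)$ and using $M=\kappa m$, we obtain from (3.8)
$$w_i^{P^2}\le K\kappa(m+e_k)\,r_i(\cdot\,;M).$$
By (3.12) we may use (2.b) with $Y=P^2$, $Y'=P$ and $\beta=\eta(m+e_k)$. It shows that $\|P^2DP\|$ and $\|PDP^2\|$ are at most $\theta(m+e_k)$. Furthermore, $\widehat P-P=-PD\widehat P=-\widehat PDP$, so that
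$$\begin{aligned}\widehat P^2-P^2&=P(\widehat P-P)+(\widehat P-P)\widehat P\\&=-P^2DP(I+DP)^{-1}-(I+PD)^{-1}PDP^2(I+DP)^{-1}.\end{aligned}$$
As $\frac65+(\frac65)^2<3$, this proves b).

For c), note that by (3.1) every eigenvalue $\lambda$ of $A$ has distance at least $m/K$ from $(-\infty,0]$. Hence $\lambda$ and $p_k(\lambda)^2$ lie in a disc that misses this half-line. If $\zeta$ is the principal root of $p_k(\lambda)^2$, then $\zeta/\sqrt\lambda$ has positive real part. So does $p_k(\lambda)/\sqrt\lambda$, by (2.2). Therefore $p_k(\lambda)=\zeta$, and the spectrum of $P$ lies in the open right half-plane.

The estimate b) holds equally for $P(t)=(P^{-1}+tD)^{-1}$ with $0\le t\le1$. Thus $\|P(t)^2-A\|<m/K$, and by (3.1) the matrix $P(t)^2+sI$ is invertible for all $s\ge0$. No eigenvalue of $P(t)$ can therefore reach the imaginary axis, and $P(1)=\widehat P$. ∎

### 3.2. A stability theorem for the iterations (3.5) and (3.6)

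It remains to show that floating point arithmetic produces errors of the form (3.11), although the linear systems may be ill conditioned.

**Theorem 3.4.** *Let $A$ satisfy (3.1). Run either the IN iteration with an ordinary solver, or the AH iteration with a mixed stable solver and arbitrary positive scaling factors. Let $\widehat X_k$ be the computed value of $P_k$, where $P_k$ is the exact iterate for the same factors. There is an absolute constant $c$ such that, with*
$$\varphi=c\,(k+1)K^4g^2L\,u,$$
*the following hold.*

1. *If $\varphi\kappa\le\frac12$, then the first $k$ steps can be carried out, and*
$$\|\widehat X_k^2-P_k^2\|\le\varphi\,(M+\kappa e_k)\le\varphi M+\tfrac12e_k.$$
2. *If $\varphi\kappa\le1/(4K)$ and $e_k\le m/(2K)$, then $\widehat X_k$ is a principal square root,*
$$\widehat X_k=(A+\Delta A)^{1/2},\qquad\|\Delta A\|\le\varphi M+\tfrac32e_k.$$

*Proof.* We verify (3.11) by induction with $\varepsilon=c_1Kg^2u$, where $c_1$ is a large absolute constant. For $c=24c_1$ we have $3\theta=\varphi\kappa$, so both assertions then follow from Theorem 3.3. The hypothesis makes $uK^2\kappa$ as small as we wish when $c_1$ is large. The constants implied below do not depend on $c_1$.

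*The IN iteration.* Here $p_j(M)=q_j(M)=\alpha$. Put $\widehat P_j=\widehat X_j$ and $\widehat Q_j=\widehat X_j+2\widehat E_j$. The initial errors are $\lesssim uK\alpha$.

Suppose that (3.11) holds up to an index $j<k$. Write $E=\widehat E_j$, and let $S=\widehat X_j+E$ be the exact sum. Theorem 3.3 a) gives
$$\|\widehat X_j\|,\ \|E\|\lesssim K\alpha,\qquad\|S^{-1}\|\lesssim K\kappa/\alpha,\qquad\|S^{-1}E\|,\ \|ES^{-1}\|\lesssim g.$$
Hence $\widehat X_{j+1}=S+F_1$ with $\|F_1\|\lesssim uK\alpha$. This matrix has condition number $\lesssim K^2\kappa$, so the solver is applicable. Its result satisfies
$$S\widehat W=E+F_2,\qquad\|F_2\|\lesssim uK\alpha\|\widehat W\|.$$
It follows that $\|\widehat W\|\lesssim g+uK^2\kappa\|\widehat W\|$, and so $\|\widehat W\|\lesssim g$. Next, $2\widehat E_{j+1}=-E\widehat W+F_3$ with $\|F_3\|\lesssim uKg\alpha$. Therefore
$$\widehat Q_{j+1}=(S-ES^{-1}E)+F_1-ES^{-1}F_2+F_3 .$$
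By (3.4), both new errors are $\lesssim uKg^2\alpha$. This completes the induction.

*The AH iteration.* Let $(\bar P_j,\bar Q_j)$ be the stored pair. The induction hypothesis is that certain pairs $(\widehat P_i,\widehat Q_i)$, $i<j$, followed by $(\bar P_j,\bar Q_j)$, satisfy (3.11), with $\varepsilon/2$ in place of $\varepsilon$ at the last index. This is true for $j=0$.

Write $p=p_j(M)$, $q=q_j(M)$ and $\mu=\mu_{j+1}$. Let $V$ be the stored matrix of smaller norm and $U$ the other. By Theorem 3.3 a), $\|V\|\le2K\min\{p,q\}$, and $U+V$ has condition number $\lesssim K^2\kappa$. Including the error in forming this sum, the solver returns
$$\widehat W=S^{-1}(V+F')+F'',\qquad S=U+F+V,$$
where $\|F\|\lesssim u\|U\|$, $\|F'\|\le u\|V\|$ and $\|F''\|\le u\|\widehat W\|$.

Define $(\widehat P_j,\widehat Q_j)$ by replacing $U$ with $U+F$ in the stored pair. The change is $\lesssim uKp$ if $U=\bar P_j$, and $\lesssim uKq$ if $U=\bar Q_j$. So the new pair satisfies (3.11). A second application of Theorem 3.3 a) gives
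$$\|S^{-1}V\|,\ \|VS^{-1}\|\le2g,\qquad\|S^{-1}F'\|\lesssim uK^2\kappa .$$
Thus $\|\widehat W\|\lesssim g$, and
$$\Bigl\|\bar P_{j+1}-\frac\mu2S\Bigr\|\lesssim uK\mu(p+q),\qquad
\Bigl\|\bar Q_{j+1}-\frac2\mu(V-VS^{-1}V)\Bigr\|\lesssim\frac{uKg\min\{p,q\}}\mu.$$
Since $\mu(p+q)=2p_{j+1}(M)$ and $\min\{p,q\}/\mu\le q_{j+1}(M)$, the hypothesis holds for $j+1$. ∎

The factors $\mu_j$ enter the proof only as positive numbers. The theorem therefore covers determinantal scaling, norm scaling and any other rule that computes them from the rounded iterates.

For two important classes, $K$ and $g$ are bounded by absolute constants, and hence $\varphi\lesssim(k+1)Lu$.

*Accretive matrices.* Let $A$ be nonsingular with $A+A^*$ positive semidefinite. In the 2-norm $K_0=1$, so $K=3$. For $\operatorname{Re}\lambda>0$ we have $|\arg y_0|\le\pi/4$, and (2.2) preserves this sector. Hence the rational function $p_j/(p_j+q_j)=(1+y_j^{-2})^{-1}$ has modulus at most $1$ in the right half-plane. By von Neumann's inequality, its value at $A$ has norm at most $1$. Thus $g=2$ is admissible for every scaling.

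*The condition of [19].* For $X_0=\alpha I$, Liesen's hypothesis reads $\|H\|\le1$ with $H=I-A/\alpha^2$. In any of our norms it implies $K_0=1$ and $\|A\|\le2\alpha^2$. For nonsingular $A$, (3.1) then holds with $K=4$, $M=\alpha^2$ and $m=\min\{M,\|A^{-1}\|^{-1}\}$. The exact IN iteration satisfies
$$W_0=-H(2I-H)^{-1},\qquad W_{j+1}=-W_j^2(2I-W_j^2)^{-1},$$
so $\|W_j\|\le1$. As $(P_j+Q_j)^{-1}P_j=\frac12(I-W_j)$, we may again take $g=2$. In the $\infty$-norm this class contains the row diagonally dominant M-matrices.

Because $\varphi$ grows only logarithmically with $\kappa$, a small shift removes the restriction on the condition number.

**Corollary 3.5.** *Let $A\ne0$, possibly singular, have no negative eigenvalues and a finite sectoriality constant $K_0$. Let $K\ge2K_0+1$, and suppose that*
$$\gamma=c\,K^9\ell^4u\le1,$$
*where $c$ is a suitable absolute constant. Put $m=\gamma\|A\|$, and choose $M$ between $2\|A\|$ and $8\|A\|$. Apply to $A+mI$ either the IN iteration with an ordinary solver, or the balanced AH iteration with a mixed stable solver. After $O(\ell)$ or $O(\log(K\ell))$ steps, respectively, the computed matrix satisfies*
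$$\widehat X=(A+\Delta A)^{1/2},\qquad\|\Delta A\|\le2\gamma\|A\|.$$
*If $A+A^*$ is positive semidefinite, the same holds in the 2-norm with $K=3$ and $\gamma=c\,\ell^2u$.*

*Proof.* We have $\|(A+mI+sI)^{-1}\|\le K_0/(m+s)$ and $\|A+mI\|\le M$. As in (3.2), the matrix $A+mI$ satisfies (3.1), with $\kappa\le8/\gamma\le8/u$. Hence $L\lesssim\ell$. The error in forming the shift is part of the initial error in (3.11).

By (3.7), we reach $e_k\le uM$ within the stated number of steps, and $k\lesssim\ell$ in both cases. With $g=1+2K^2L$ we get $\varphi\lesssim K^8\ell^4u$. For accretive $A$, the choice $g=2$ gives $\varphi\lesssim\ell^2u$.

For large $c$ it follows that $\varphi\kappa\le1/(4K)$ and $e_k\le m/(2K)$. Theorem 3.4 bounds the backward error with respect to $A+mI$ by $m$, and the shift contributes another $m$. ∎

### 3.3. Examples

Three diagonal examples show why the hypotheses and the form of the iteration matter. They concern perturbations permitted by a normwise error model. For diagonal pairs, exact steps preserve the product $PQ$, so an error in this product remains in the final residual.

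*Dependence on $K$ is necessary.* Let $A=\operatorname{diag}(1,-e^{i\psi})$ with $0<\psi\le\pi/2$, and let all $\mu_j=1$. This matrix is unitary, and $K_0=1/\sin\psi$. We have $\|Q_1\|=1/\sin(\psi/2)\ge K_0$. Adding $u\|Q_1\|$ to the first entry of $Q_1$ changes $P_1Q_1$ by at least $K_0u$.

*Storing an inverse.* Let $A=\operatorname{diag}(\kappa^{-1},1)$ with $u\kappa^{1/2}\ll1$. The Denman–Beavers iteration stores $P$ and $Q^{-1}$. At the limit $\|Q^{-1}\|=\kappa^{1/2}$. An error of size $u\|Q^{-1}\|$ in the second entry changes $PQ$ by about $u\kappa^{1/2}$. This is the known limiting accuracy of that iteration [13, Section 6.4].

*Storing the increment under scaling.* For the same $A$, take the balanced value $\mu_0=\kappa^{-1/4}$, and store $E=\frac12(Q-P)$ after the first step, before rescaling. The second entries of $P$ and $Q$ are $p=N(\kappa^{1/4})$ and $1/p$. A relative error $u$ in $E$ changes their product by $u(p^2-1)\approx u\kappa^{1/2}/4$. This is why (3.6) stores $Q$ itself.

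## 4. Application to the Newton iteration for the matrix sign function

We now assume that
$$\|(A+i\xi I)^{-1}\|\le\frac K{m+|\xi|},\qquad\|A(A+i\xi I)^{-1}\|\le\frac{KM}{M+|\xi|}\qquad(\xi\in\mathbb R), \tag{4.1}$$
again with $K\ge1$ and $\kappa=M/m\ge1$. As in (3.2), every matrix without eigenvalues on the imaginary axis satisfies (4.1) with
$$m=\|A^{-1}\|^{-1},\qquad M=\|A\|,\qquad K=1+2\sup_{\xi}\|\xi(A+i\xi I)^{-1}\|.$$
For example, if $A=V\Lambda V^{-1}$ with $\Lambda$ real and diagonal, then $K\le1+2\|V\|\|V^{-1}\|$, however close the eigenvalues are to zero.

The scaled Newton iteration is
$$X_0=\mu_0A,\qquad X_{j+1}=\tfrac12\mu_{j+1}(X_j+X_j^{-1}). \tag{4.2}$$
We use balanced scaling with $\mu_0=(mM)^{-1/2}$ and $t_0=\frac12\log\kappa$, and perform $k=\lceil c\log(K\ell)\rceil$ steps. We assume $\kappa\le1/u$. In this section $x\preceq y$ means $x\le(2K\ell)^{c'}y$ for an absolute constant $c'$. In particular $k\preceq1$ and $\log\kappa\preceq1$.

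Let $Z=\{(\sigma,\xi):\sigma>0,\ \xi\in\mathbb R\}$ and $R_j(z)=(\sigma X_j+i\xi I)^{-1}$. Given $z$, define $b_+>0>b_-$ by $b_+b_-=-1$ and $b_++b_-=2\xi/(\sigma\mu_j)$. For every $X$ without eigenvalues on the imaginary axis,
$$\bigl(\sigma\mu_jN(X)+i\xi I\bigr)^{-1}=\sum_\pm\frac{2|b_\pm|}{\sigma\mu_j(b_+-b_-)}\,(X+ib_\pm I)^{-1}.$$
So the analogue of Lemma 3.1 holds with
$$z_j^\pm=\frac{\sigma\mu_j(b_+-b_-)}{2|b_\pm|}\,(1,b_\pm).$$

Write $X_j=x_j(A)$ and $\rho_j=x_j(M)$. Then $\rho_j=e^{t_j}$ for $j\le j_0$, and $1\le\rho_j\le e$ for $j\ge j_0$. Also $\mu_{j+1}\le2\rho_{j+1}/\rho_j$.

**Lemma 4.1.** *For $j\le k$ and $z=(\sigma,\xi)\in Z$,*
$$\sigma w_j^I(z)\preceq\min\{\rho_j,\kappa/\rho_j\},\qquad\sigma w_j^A(z)\preceq M/\rho_j.$$

*Proof.* The functions $h_j(z;a)=\operatorname{Re}\,(\sigma x_j(a)+i\xi)^{-1}$ satisfy $h_j=T_jh_{j-1}$ and $h_j\le1/(\sigma x_j(a))$. If $\sigma\mu_0=1$ and $b>0$, then
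$$\int_b^\infty h_0(z;a)\frac{da}a=\int_b^\infty\frac{da}{a^2+\xi^2}\ge\frac1{b+|\xi|}.$$
Together with homogeneity, this turns (4.1) into bounds by integrals of $h_0$. Applying $T_j\cdots T_1$ gives
$$\sigma w_j^I\le K\int_m^\infty\frac{da}{a\,x_j(a)},\qquad\sigma w_j^A\le KM\int_M^\infty\frac{da}{a\,x_j(a)}.$$

For $a\ge M$ we have $x_j(a)\ge\rho_j\max\{1,2^{-j}a/M\}$. This follows by induction, because $N$ increases on $[1,\infty)$ and satisfies $y/2\le N(y)\le y$ there. Hence the integral over $[M,\infty)$ is at most $(j+1)/\rho_j$.

For $m\le a\le M$, balancing gives $x_j(a)\ge1/\rho_j$. The inequality $|yN'(y)/N(y)|\le1$ gives $x_j(a)\ge\rho_ja/M$. So the integral over $[m,M]$ is at most $\min\{\rho_j\log\kappa,\ \kappa/\rho_j\}$. ∎

**Theorem 4.2.** *There are absolute constants $c,d$ with the following property. Let $A$ satisfy (4.1), put $\gamma=(2K\ell)^du$, and suppose that $\gamma\kappa\le1$. Run (4.2) with balanced scaling for $k=\lceil c\log(K\ell)\rceil$ steps, computing the inverses with a mixed stable solver. Then the computed matrix satisfies*
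$$\widehat X_k=\operatorname{sign}(A+\Delta A)+F,\qquad\|\Delta A\|\le\gamma M,\qquad\|F\|\le\gamma.$$

*Proof.* We choose $d$ last. Every quantity below that is $\preceq\kappa u$ may therefore be assumed small.

*Local errors.* The computed inverse of the stored iterate $\bar X_j$ equals $\widehat X_j^{-1}$ up to a relative error $\lesssim u$, where $\|\widehat X_j-\bar X_j\|\le u\|\bar X_j\|$. Put $\widehat X_k=\bar X_k$. Then
$$\widehat X_0=X_0+G_0,\qquad\widehat X_{j+1}=\mu_{j+1}N(\widehat X_j)+G_{j+1},$$
where
$$\|G_0\|\lesssim uK\rho_0,\qquad\|G_{j+1}\|\lesssim u\mu_{j+1}\bigl(\|\widehat X_j\|+\|\widehat X_j^{-1}\|\bigr). \tag{4.3}$$

Suppose that $\|G_i\|\le\varepsilon\rho_i$ for $i\le j$, with $\varepsilon\le1$. For $\Delta_i(z)=\sigma G_i$, Lemma 4.1 gives
$$\|\Delta_i\|w_i^I\preceq\kappa\varepsilon,\qquad\|\Delta_i\|w_i^A\preceq M\varepsilon. \tag{4.4}$$
If $\kappa\varepsilon$ is small enough for Theorem 2.2 to apply, then $\|\widehat X_i^{-1}\|\preceq\min\{\rho_i,\kappa/\rho_i\}$ for $i\le j$. Summing
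$$\frac{\|\widehat X_{i+1}\|}{\rho_{i+1}}\le\frac{\|\widehat X_i\|}{\rho_i}+\frac{\|\widehat X_i^{-1}\|}{\rho_i}+\varepsilon$$
over $i<j$ shows that $\|\widehat X_j\|\preceq\rho_j$. Thus (4.3) gives $\|G_{j+1}\|\preceq u\rho_{j+1}$.

The implied exponents depend neither on $j$ nor on $\varepsilon$, so the induction closes for some $\varepsilon\preceq u$. At each step the argument applies first to the stored matrix $\bar X_j$. It shows that this matrix has condition number $\preceq\kappa$, so the solver is applicable. The same norm bounds hold for the exact iterates.

*The commutator.* Let $j_0\le j\le k$ and $D_j=\widehat X_j^{-1}-X_j^{-1}$. Use (2.b) at $z=(1,0)$ with $Y\in\{I,A\}$ and $Y'=I$. By (4.4) and $\rho_j\le e$,
$$\|D_j\|\preceq\kappa u,\qquad\|AD_j\|,\ \|D_jA\|\preceq Mu.$$
We have $\widehat X_j-X_j=-\widehat X_jD_jX_j$. Since $X_j$ commutes with $A$, also $A\widehat X_j-\widehat X_jA=-\widehat X_j(AD_j-D_jA)\widehat X_j$. Consequently
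$$\|\widehat X_j-X_j\|\preceq\kappa u,\qquad\|A\widehat X_j-\widehat X_jA\|\preceq Mu. \tag{4.5}$$

*Convergence to an involution.* Repeat the argument for (3.7) on the two regions $m/(2K)<|\lambda|<2KM$, $|\arg(\pm\lambda)|<\frac\pi2-\frac1{2K}$. As $x_j$ is odd, Lemma 2.3 gives an index $j_1\lesssim\log(K\ell)$, with $j_1\ge j_0$, such that $\|X_j-\operatorname{sign}A\|\le u$ for $j\ge j_1$. By (4.5),
$$\|\widehat X_j-\operatorname{sign}A\|\preceq\kappa u,\qquad f_j:=\|\widehat X_j^2-I\|\le\tfrac12\qquad(j_1\le j\le k).$$
The identity $N(X)^2-I=\frac14X^{-2}(X^2-I)^2$ yields $f_{j+1}\le\frac12f_j^2+\varepsilon'$ with $\varepsilon'\preceq u$. Hence $f_{j_1+i}\le\max\{2^{-2^i},2\varepsilon'\}$, and $f_k\preceq u$ if $c$ is large enough.

Define $J=\widehat X_k(\widehat X_k^2)^{-1/2}$ by the binomial series. Then $J^2=I$ and $\|J-\widehat X_k\|\preceq u$.

*The backward error.* Put $\Delta A=\frac12J(AJ-JA)$. By (4.5) and $\|A\|\le KM$, we have $\|\Delta A\|\preceq Mu$. In particular $\|\Delta A\|\le m/(2K)$, so $\|(A+\Delta A+i\xi I)^{-1}\|\le2K/(m+|\xi|)$. The formula $\operatorname{sign}A=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(A+i\xi I)^{-1}d\xi$ now gives
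$$\|\operatorname{sign}(A+\Delta A)-\operatorname{sign}A\|\le\frac1\pi\int_{\mathbb R}\frac{2K^2\|\Delta A\|}{(m+|\xi|)^2}\,d\xi\preceq\kappa u.$$
Thus $\|\operatorname{sign}(A+\Delta A)-J\|<2$.

The matrix $A+\Delta A=\frac12(A+JAJ)$ commutes with $J$, and so does its sign. The difference of two commuting involutions is diagonalizable with eigenvalues in $\{0,\pm2\}$. Therefore $J=\operatorname{sign}(A+\Delta A)$. ∎

## 5. Discussion and outlook

We have bounded the effect of rounding errors from the first step on, without linearization and without an eigenvector basis. For the square root, one scalar function $r_j(\cdot\,;M)$ describes the size of the resolvents, and its reciprocal describes the size of the errors. The two cancel, which is why the scaling can be arbitrary. Within the arithmetic–harmonic form, the factors can thus be chosen for speed alone.

The results have limitations. The exponents of $K$ and $L$ are worst-case bounds that we have not optimized, and we report no numerical experiments. The first example in Section 3.3 forces only linear growth in $K$. For strongly nonnormal matrices, or eigenvalues at a small angle to the branch cut, $K$ can be so large that our hypotheses fail in double precision. The residual bound of the Schur method has no such restriction.

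The result for the IN iteration needs only standard kernels, whereas the scaled iterations require a mixed stable solver, which is more expensive. It would be useful to know whether some square root iteration with $O(\log\log\kappa)$ steps, for fixed $K$ and accuracy, is backward stable with an ordinary solver. Theorem 2.2 may also apply to cyclic reduction for more general quadratic matrix equations, where the splitting identity is available but suitable scalar majorants remain to be found.
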